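\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Ph}{\hat{\mathbb{P}}}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\tilthunt}{\textsc{TiltHunt}}

\title{\bf Minimax Basis Hunting for Meta-analysis\\ without Pure Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-analysis of function-valued quantities can share information across studies by writing each study's function as a convex combination of a few latent basis functions. \citet{siz} established consistent recovery of these bases when every basis has a nearly pure study and the number of studies $m$ grows slowly relative to the smallest sample size. We remove both conditions, and obtain the minimax rate, for a nonparametric class of models relating the mixing weights to study-level covariates. The class contains their kernelized Dirichlet regression whenever no concentration parameter is constant, and it allows every study to lie far from the boundary of the simplex. Our estimator selects the number of bases and has error $O(m^{-1/2}+\sigma_m)$, where $\sigma_m$ is the average within-study error. The errors may be biased, dependent and heavy-tailed. The rate holds in every covariate dimension and for every positive H\"older exponent of the weight model. Under the growth condition previously used for consistency, the estimator is asymptotically normal. We prove a matching lower bound, and we show that no method that ignores the covariates is consistent over the class.
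\end{abstract}

\begin{center}
Keywords: density ratio model; Dirichlet regression; evidence synthesis;\\ minimax rate; vertex hunting
\end{center}

\section{Introduction}

Multi-site studies increasingly report entire functions, such as regression curves and conditional average treatment effects. To predict the corresponding function at a new site, an analyst needs a model for how these functions differ across sites. \citet{siz}, henceforth SIZ, propose that the functions of $m$ studies are convex combinations of $K$ latent basis functions, with mixing weights that depend on study-level covariates. Their method first recovers the bases by a denoised functional successive projection algorithm (d-fSPA). It then regresses the estimated weights on the covariates.

The main result of SIZ, their Theorem~1, states that the recovered bases are consistent. Besides a bound $O(n_i^{-r})$ on the mean squared error of a study of size $n_i$, it uses two restrictive conditions. The \emph{purity condition} requires, for each basis, a study that gives it weight at least $1-\delta_m$, where $\delta_m\to0$. The \emph{growth condition} requires $m=o(n_{\min}^a)$ for some $a<r$. Their proof gives the error bound
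\begin{equation}\label{eq:old}
O_P\big(\delta_m+n_{\min}^{(a-r)/2}\big).
\end{equation}
SIZ list the need for nearly pure studies as the first limitation of their method. It is a serious one even when purity holds in the limit. Under $\mathrm{Dirichlet}(b,\ldots,b)$ weights, $\delta_m$ is at least of order $m^{-1/\{(K-1)b\}}$, which is $m^{-1/15}$ for $K=4$ and $b=5$.

In this paper, we use the covariates to find the bases. We assume that the covariates tilt an unknown distribution on the simplex by the exponential of a polynomial in the log-weights, and that every weight is affected. Dirichlet and logistic-normal regressions have this form, and they keep it under unknown selection of studies on their weights. The logarithms are singular on the facets of the simplex. As a result, the way the distribution of studies changes with the covariates determines the facets, even when it is observed only on a small interior region.

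We develop \tilthunt, which groups studies with similar covariates and chooses the simplex whose log-barycentric coordinates best predict the group labels. Without purity or any growth condition, it improves Equation~\eqref{eq:old} to
\begin{equation}\label{eq:new}
O_P\Big(m^{-1/2}+\frac1m\sum_{i=1}^m n_i^{-r/2}\Big).
\end{equation}
The main difficulty is that the weight model is nonparametric and may be estimable only at an arbitrarily slow polynomial rate. We show that this does not affect the rate for the bases. Heterogeneity within a group is absorbed, to any prescribed order, by polynomials of higher degree in the log-weights. Moving a facet produces ratios of weights, which no such polynomial can absorb.

Our analysis has three parts. Theorem~\ref{thm:main} gives consistency and the rate. Theorem~\ref{thm:lower} shows that the rate is minimax optimal and cannot be attained by any method that uses the estimated functions alone. Theorem~\ref{thm:clt} shows that the growth condition of SIZ yields asymptotic normality, and hence confidence intervals for the bases. These gains come from the weight model, which SIZ use for prediction but not in their Theorem~1. The hypotheses of the two results are therefore not nested.

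\paragraph{Related Literature}
~\\
\noindent
Guarantees for successive projection require an observation near each vertex and scale with a worst-case error \citep{gv,jin,bg}. Subset smoothing tolerates large individual errors, but requires many observations near each vertex \citep{bk}. Minimum-volume methods weaken purity to conditions under which the weights are sufficiently spread toward the boundary \citep{chen}. Another line of work assumes that the weights are uniform \citep{najafi,li} or share a single Dirichlet distribution, for which parametric rates are known in topic models \citep{anand,nh}. Dirichlet regression falls outside these models because its marginal weight distribution is an unknown mixture. None of these methods uses covariates, so Theorem~\ref{thm:lower}(b) applies to all of them.

Side information has entered vertex hunting in two recent papers. \citet{jk} dispense with pure points when the barycentric coordinates of some observations are known up to a transformation. \citet{xg} use covariates in grade of membership models, and locate the vertices by successive projection. In our setting no weights are known and no study need be nearly pure.

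Eliminating an unknown base measure by regressing a sample label on the observation is the standard approach to density ratio models \citep{anderson,qin}. In nonlinear independent component analysis, the same device identifies latent variables from auxiliary information \citep{hm,hst}, and \citet{lf} give a finite-sample analysis. Our criterion is a version of the time-contrastive criterion of \citet{hm}. Those results concern conditionally independent components and recover them up to componentwise transformations. We allow dependent weights and recover the vertices themselves.

Our use of higher-degree polynomials is inspired by projected scores and higher-order Neyman orthogonality \citep{wl,msz,bjw}. Such corrections do not always restore the parametric rate. For instance, a mean with missing data cannot be estimated at that rate when the average smoothness of its nuisance functions is below one quarter of the dimension \citep{robins}. We show that basis recovery has no such threshold. The final step of our proof follows the least favorable direction argument for sieve estimators \citep{shen}.

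\section{The Setup and Assumptions}

Let $\mathcal H=L^2(\mu)$ for a probability measure $\mu$. We take $\mathcal H$ to be separable and write $\|\cdot\|$ for its norm. Study $i=1,\ldots,m$ reports covariates $W_i\in\mathcal W\subset[0,1]^p$ and an estimate $\hat f^{(i)}=f^{(i)}+\epsilon^{(i)}\in\mathcal H$. The errors may depend arbitrarily on one another, on the covariates and on the true functions. We measure their size by
\[
\sigma_m:=\frac1m\sum_{i=1}^m\E\min\{\|\epsilon^{(i)}\|,1\}.
\]
The condition $\sup_x\E[\epsilon^{(i)}(x)^2]=O(n_i^{-r})$ of SIZ implies $\sigma_m=O(m^{-1}\sum_in_i^{-r/2})$. Replacing a fraction $\kappa$ of the reported functions by arbitrary ones increases $\sigma_m$ by at most $\kappa$.

We write $|\cdot|$ for the Euclidean norm of a vector, of the entries of a matrix, or of the coefficients of a polynomial. All polynomials have $K$ variables, and $\partial_k$ is the derivative in the $k$th variable. Logarithms and inequalities apply to vectors coordinatewise. Let $\A=\{z\in\R^K:\one^\top z=1\}$, let $\Delta=\{z\in\A:z\ge0\}$, and let $\Delta^\circ=\{z\in\A:z>0\}$. Balls and Lebesgue measure $\Leb$ are taken within $\A$. A single constant $B\ge2$ quantifies all of our assumptions.

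\subsection{Low-rank assumption}

\begin{assumption}[Low rank]\label{as:rank}
There are $g_1,\ldots,g_K\in\mathcal H$, with $2\le K\le B$, such that
\[
f^{(i)}=G\pi_i:=\sum_{k=1}^K\pi_{ik}g_k,\qquad\pi_i\in\Delta.
\]
Moreover, $\|g_k\|\le B$ for all $k$, and $\|Gu\|\ge|u|/B$ whenever $\one^\top u=0$.
\end{assumption}

This is the low-rank assumption of SIZ in quantitative form. Any fixed affinely independent bases satisfy it for some $B$. They need not be linearly independent, although successive projection can fail without linear independence \citep[Section~3.1]{bg}.

\subsection{Weight model}

\begin{assumption}[Tilted weight model]\label{as:weight}
The pairs $(W_i,\pi_i)$ are independent copies of $(W,\pi)$. There are a measure $H$ on $\Delta^\circ$ and polynomials $A_w$ of degree at most $d$, measurable in $w\in\mathcal W$ and with $|A_w|\le B$, such that:
\begin{itemize}
\item[(a)] $\Pr(\pi\in dz\mid W=w)=\exp\{A_w(\log z)\}\,H(dz)$ on $\Delta^\circ$;
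\item[(b)] $H\ge B^{-1}\Leb$ on some open ball $S\subset\Delta^\circ$ of radius $1/B$;
\item[(c)] $\E|\partial_k(A_W-\E A_W)|^2\ge1/B$ for every $k$.
\end{itemize}
\end{assumption}

The measure $H$, the ball $S$, the map $w\mapsto A_w$ and the distribution of $W$ are unknown. The covariates may be discrete or continuous, and the weights may also put mass on the boundary of $\Delta$. Condition~(b) requires the studies to fill some small region, which can be anywhere in the simplex. Condition~(c) says that the covariates affect every weight. A single binary covariate can satisfy it for any $K$.

\begin{example}[Kernelized Dirichlet regression]\label{ex:dir}
As in Example~1 of SIZ, let $\pi\mid W\sim\mathrm{Dirichlet}(\alpha(W))$, where each $\log\alpha_k$ belongs to the reproducing kernel Hilbert space of a bounded measurable kernel. We take $H=\Leb$, $d=1$ and $A_w(x)=\sum_k\{\alpha_k(w)-1\}x_k$ plus a normalizing constant. Assumption~\ref{as:weight} holds for some $B$ if no $\alpha_k(W)$ is almost surely constant.
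\end{example}

\begin{example}[Log-ratio regression with random effects]
Given $W$, let $(\log(\pi_k/\pi_1))_{k\ge2}$ be normal, with a bounded mean function and a covariance function whose eigenvalues are bounded above and below. Conditions~(a) and~(b) hold with $d=2$ and $H(dz)=\Leb(dz)/\prod_kz_k$.
\end{example}

\begin{example}[Selective reporting]
In either example, suppose that a study is reported with an unknown probability $\omega(\pi)$ that is bounded below on some ball. This replaces $H$ by $\omega H$ and changes only the constant term of $A_w$. If $\omega$ vanishes near the boundary, no nearly pure study is ever observed.
\end{example}

Consistency will require no smoothness in the covariates. For the rate, we add the following condition.

\begin{assumption}[Smoothness]\label{as:smooth}
For some $s\in(0,1]$, $|A_w-A_{w'}|\le B|w-w'|^s$ for all $w,w'\in\mathcal W$.
\end{assumption}

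In Example~\ref{ex:dir}, this holds whenever the feature map is H\"older continuous, as it is for linear, polynomial, Gaussian and Mat\'ern kernels. Because the model is conditional on $W$, unbounded covariates can be handled by retaining the studies in a box on which the assumptions hold.

\section{Estimation through Covariate-guided Basis Hunting}

We first describe the estimator and bound its error. We then establish optimality and discuss the tuning parameters.

\subsection{Basis hunting via the \tilthunt{} algorithm}

Suppose for the moment that the studies fall into groups, with proportions $\nu_j$, and that $A_w$ equals $A_j$ throughout group $j$. By Bayes' rule, a study with weights $z$ belongs to group $j$ with probability
\[
\frac{\nu_j\exp\{A_j(\log z)\}}{\sum_{j'}\nu_{j'}\exp\{A_{j'}(\log z)\}}.
\]
This expression does not involve $H$. It does involve the bases, because $z$ is the vector of barycentric coordinates of the study's function. Algorithm~\ref{alg} maximizes the corresponding likelihood over the simplex and the polynomials together.

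\begin{algorithm}[t]
\caption{The \tilthunt{} algorithm for basis hunting\label{alg}}
\KwIn{Pairs $\{(W_i,\hat f^{(i)})\}_{i=1}^m$; a degree $q$; a constant $\tau\in(0,1)$.}

\textbf{1. Projection:} Project each $\hat f^{(i)}$ onto $\{f:\|f\|\le1/\tau\}$. Let $\hat K-1$ be the number of eigenvalues of the empirical covariance operator of these clipped functions that exceed $\tau$. Let $\hat{\mathcal A}$ be the affine space through their mean spanned by the corresponding eigenfunctions, and let $y_i$ be the projection of the $i$th clipped function onto $\hat{\mathcal A}$.

\textbf{2. Trimming:} With $u$ ranging over unit vectors parallel to $\hat{\mathcal A}$, define
\[
\hat\rho(y)=\min_u\frac1m\sum_{i=1}^m\langle u,y_i-y\rangle_+,\qquad
\hat\chi(y)=\min\{1,(\hat\rho(y)/\tau-1)_+\}.
\]

\textbf{3. Grouping:} Divide $[0,1]^p$ into $\lfloor m^{1/(3p)}\rfloor^p$ equal cubes. Number the occupied cubes $j=1,\ldots,J$. Let $j(i)$ be the cube containing $W_i$, and let $\nu_j$ be the fraction of studies in cube $j$.

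\textbf{4. Label regression:} For affinely independent $\gamma_1,\ldots,\gamma_{\hat K}\in\hat{\mathcal A}$, let $x_i$ be the barycentric coordinates of $y_i$. Call $\gamma$ admissible if $\max_k\|\gamma_k\|\le1/\tau$ and $x_i\ge\tau^2$ whenever $\hat\chi(y_i)>0$. To within $m^{-2}$, maximize
\[
\frac1m\sum_{i=1}^m\hat\chi(y_i)\Big[\theta_{j(i)}(\log x_i)-\log\sum_{j=1}^J\nu_j\exp\{\theta_j(\log x_i)\}\Big]
\]
over admissible $\gamma$ and polynomials $\theta_j$ of degree at most $q$ with $|\theta_j|\le1/\tau$ and $\sum_j\nu_j\theta_j=0$. Terms with $\hat\chi(y_i)=0$ are omitted.

\KwOut{The selected vertices $\hat g_1,\ldots,\hat g_{\hat K}$. If $\hat K=1$ or no $\gamma$ is admissible, return the mean function alone.}
\end{algorithm}

The projection step follows \citet{jin}. The trimming step downweights studies near the unknown boundary, where the logarithms are unstable. It uses a measure of depth related to zonoid trimming \citep{km}. Since the trimming weight is the same function in every group, it acts like selective reporting and preserves the model. Finally, the working degree $q$ may exceed the true degree $d$. The additional terms account for the variation of $A_w$ within each cube.

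\subsection{Rate of basis recovery}

We measure the error by
\[
\err:=\min\Big\{1,\ \min_{\varpi}\max_{1\le k\le K}\|\hat g_{\varpi(k)}-g_k\|\Big\},
\]
where $\varpi$ ranges over permutations. We set $\err=1$ if the number of returned functions is not $K$. This defines a metric on finite sets of functions.

\begin{theorem}[Basis recovery without purity]\label{thm:main}
Suppose Assumptions~\ref{as:rank} and~\ref{as:weight} hold and $q\ge d$. There is $\tau_0=\tau_0(B,d,q)>0$ such that the following statements hold for every fixed $\tau\le\tau_0$.
\begin{itemize}
\item[(a)] If the distribution of $(W,\pi)$ is fixed, $m\to\infty$ and $\sigma_m\to0$, then $\E[\err]\to0$.
\item[(b)] If Assumption~\ref{as:smooth} holds and $q\ge2dp/s$, then for every $m$,
\[
\E[\err]\le C\,(m^{-1/2}+\sigma_m),
\]
where $C$ depends only on $(B,d,p,s,q,\tau)$.
\end{itemize}
\end{theorem}

Neither part restricts the growth of $m$ relative to the study sizes. Part~(b) and Markov's inequality give the following result for the leading weight model of SIZ.

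\begin{corollary}[Kernelized Dirichlet regression]
Suppose Assumption~\ref{as:rank} holds and the pairs $(W_i,\pi_i)$ are drawn independently from Example~\ref{ex:dir}, with a H\"older feature map and no $\alpha_k(W)$ almost surely constant. Suppose $\sup_x\E[\epsilon^{(i)}(x)^2]=O(n_i^{-r})$ uniformly in $i$, and $m^{-1}\sum_in_i^{-r/2}\to0$. For sufficiently large $q$ and sufficiently small $\tau$, we have $\Pr(\hat K=K)\to1$ and, up to permutation, $\max_k\|\hat g_k-g_k\|$ obeys the bound in Equation~\eqref{eq:new}.
\end{corollary}

Because the errors are unrestricted, Theorem~\ref{thm:main} also covers misspecification. Suppose the actual study functions can be coupled, at average expected distance $\kappa$, with functions that satisfy our assumptions for the same covariates. Then the bases of the latter model are recovered with error at most $C(m^{-1/2}+\sigma_m+\kappa)$.

An analyst may also keep purity as a safeguard. Let a vertex-hunting estimate have error $o_P(t_m)$, where $t_m\to0$ and $m^{-1/2}+\sigma_m=o(t_m)$. Report the \tilthunt{} estimate if the two are within $t_m$, and the vertex-hunting estimate otherwise. By the triangle inequality, this rule is consistent whether or not the weight model is correct. Under the conditions of Theorem~\ref{thm:main}(b), it agrees with \tilthunt{} with probability tending to one.

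\subsection{Minimax optimality}

Fix $K\ge2$, $d\ge1$, $p$ and $s$, and suppose $\dim\mathcal H\ge K-1$. Let $\mathcal M(B,\sigma)$ be the class of models with $K$ bases that satisfy Assumptions~\ref{as:rank}--\ref{as:smooth} and $\sigma_m\le\sigma$. We call an estimator \emph{covariate-blind} if it uses only $\hat f^{(1)},\ldots,\hat f^{(m)}$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $B$ be sufficiently large in terms of $K$.
\begin{itemize}
\item[(a)] There is $c=c(K)>0$ such that, for all $m$ and $\sigma\in[0,1]$, every estimator satisfies
\[
\sup_{\mathcal M(B,\sigma)}\E[\err]\ge c\,(m^{-1/2}+\sigma).
\]
This holds even for a Dirichlet regression with known concentration parameters.
\item[(b)] For all $m$, every covariate-blind estimator satisfies $\sup_{\mathcal M(B,0)}\E[\err]\ge1/3$. Moreover, for each integer $b\ge2$ and $B$ sufficiently large in terms of $(K,b)$, its maximum risk over the Dirichlet regressions in $\mathcal M(B,0)$ is at least $c(K,b)\,m^{-1/b}$.
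\item[(c)] Suppose Assumptions~\ref{as:rank} and~\ref{as:weight}(a)--(b) hold, $\pi\in\Delta^\circ$ almost surely, and the expectation in Assumption~\ref{as:weight}(c) is zero for some $k$. Then a different set of bases yields the same distribution of $(W,G\pi)$ and satisfies the same assumptions with a larger $B$.
\end{itemize}
\end{theorem}

The errors constructed for part~(a) are constant functions of size at most $\sigma$. Thus $m^{-1/2}+n^{-r/2}$ is also the minimax rate under the error condition of SIZ when all studies have size $n$. Part~(b) shows that no refinement of d-fSPA based on the functions alone can match Theorem~\ref{thm:main}, even with exact observations. Part~(c) shows that Assumption~\ref{as:weight}(c) cannot be dropped.

\subsection{Choice of $K$ and the tuning parameters}

Algorithm~\ref{alg} selects the correct $K$ with probability at least $1-C(m^{-1}+\sigma_m)$, by Lemma~\ref{lem:proj}. The constants $(q,\tau)$ depend on the class of models. They do not depend on $m$, the study sizes or the error level.

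For each candidate simplex, Step~4 is a concave maximization in $\theta$. The remaining search has dimension $K(K-1)$. Our proof compares the output only with candidates near the true simplex, where the admissibility constraints are slack and the criterion is Lipschitz. A grid of mesh $m^{-3}$ for the vertices therefore suffices, and its size is polynomial in $m$ for fixed $K$.

\section{Inference for the Basis Functions}

The error and growth conditions of SIZ together imply $\sqrt m\,\sigma_m\to0$. In this regime, the within-study errors are negligible and our estimator has a normal approximation.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Fix $G$ and the distribution of $(W,\pi)$. Suppose the conditions of Theorem~\ref{thm:main}(b) hold and $\sqrt m\,\sigma_m\to0$. Then, up to permutation,
\[
\sqrt m\,(\hat g_\ell-g_\ell)=\sum_{k\ne\ell}Z_{k\ell}\,(g_\ell-g_k)+o_P(1),\qquad\ell=1,\ldots,K.
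\]
Here $Z=(Z_{k\ell})_{k\ne\ell}$ is a function of $\{(W_i,\pi_i)\}_{i=1}^m$, and $V_m^{-1/2}Z$ converges in distribution to a standard normal vector. The matrices $V_m$ depend only on the covariates, and their eigenvalues lie in a fixed compact subset of $(0,\infty)$.
\end{theorem}

Confidence intervals follow without estimating $V_m$, by the method of \citet{hulc}. Let $\Phi$ be a bounded linear functional, such as an average treatment effect, that is not constant on $\{g_1,\ldots,g_K\}$. Split the studies into a fixed number $b$ of batches of nearly equal size, apply Algorithm~\ref{alg} to each, and match the bases by proximity. By Theorem~\ref{thm:clt}, the signs of the $b$ errors in $\Phi(\hat g_\ell)$ are asymptotically independent and uniform. The range of the $b$ estimates therefore covers $\Phi(g_\ell)$ with probability tending to $1-2^{1-b}$, which exceeds $0.95$ for $b=6$.

\section{Concluding Remarks}

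We have shown that study-level covariates can take the place of nearly pure studies in low-rank meta-analysis. Under the tilted weight model, the bases are estimable at the minimax rate $m^{-1/2}+\sigma_m$, for every covariate dimension and H\"older exponent. The growth condition on the number of studies is used only for inference.

Our results have several limitations. First, locating facets from interior data is an extrapolation, and it depends on the form of the weight model. Second, our constants come partly from compactness arguments. They may be very large when $S$ is small or $q$ is large, and we have not evaluated the method numerically. Third, optimality is in the minimax sense. For particular weight distributions with substantial mass near the vertices, vertex hunting can converge faster in $m$.

Natural next steps are a data-driven choice of $(q,\tau)$, an efficient algorithm for large $K$, and a test of the weight model.

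\clearpage
\appendix
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thetheorem}{A\arabic{theorem}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We derive Theorem~\ref{thm:main} from a finite-sample bound that holds conditionally on the covariates. We state this bound and six lemmas, prove the two theorems, and then prove the lemmas.

\subsubsection{Notation and proof strategy}

In this subsection, except in Section~\ref{sec:uncond}, probabilities and expectations are conditional on $W_1,\ldots,W_m$. Write $A_i=A_{W_i}$ and $m_j=m\nu_j$. Let $\bar A$ be the average of all $A_i$, and let $\bar A_j$ be their average in group $j$. With $N=\lfloor q/d\rfloor\ge1$, define
\begin{gather*}
\eta_j=\frac1{m_j}\sum_{i:j(i)=j}|A_i-\bar A_j|^{N+1},\qquad\eta=\sum_j\nu_j\eta_j,\\
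\varepsilon_i=\min\{\|\epsilon^{(i)}\|,1\},\qquad\hat\sigma=\frac1m\sum_i\varepsilon_i,\qquad R=\E\hat\sigma+\eta+\frac Jm.
\end{gather*}
Positive constants $c_0,C_0$ depend only on $(B,d,q)$, whereas $c,C$ and the constants in $O(\cdot)$ may also depend on $\tau$. Their values may change between occurrences. We take $\tau_0\le1/(8B)$ and impose finitely many further requirements of the form $\tau_0\le c_0$.

\begin{theorem}[Conditional error bound]\label{thm:cond}
Suppose Assumptions~\ref{as:rank} and~\ref{as:weight}(a)--(b) hold, $q\ge d$, $\tau\le\tau_0$, and
\begin{equation}\label{eq:var}
\frac1m\sum_{i=1}^m|\partial_k(A_i-\bar A)|^2\ge\frac1{2B}\qquad\text{for every }k.
\end{equation}
For any grouping determined by the covariates, $\E[\err]\le C(m^{-1/2}+R)$.
\end{theorem}

The proof first bounds the joint error of the simplex and all $J$ polynomials by a quantity of order $\sqrt R$. It then shows that this joint error affects the simplex only through its square. Since $\err\le1$, we may assume throughout that $R$ is below a sufficiently small constant $c$. In particular, $\eta$ and $1/m$ are small.

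For $t<1$, let $S_t$ be the closed ball concentric with $S$ of radius $t/B$, and let $\|\cdot\|_S$ be the norm of $L^2(S_{1/4},\Leb)$. On $S_{3/4}$, every coordinate is at least $\sqrt{1-1/K}/(4B)\ge1/(8B)$. Hence
\begin{equation}\label{eq:minor}
\Pr(\pi_i\in dz)\ge c_0\Leb(dz)\quad\text{on }S_{3/4},\text{ for every }i.
\end{equation}

Let $\Theta$ be the set of $\vartheta=(M,\theta_1,\ldots,\theta_J)$, where $M$ is a $K\times K$ matrix and the $\theta_j$ are polynomials of degree at most $q$, such that
\[
\one^\top M=\one^\top,\qquad Mz\ge\tau^2\text{ on }S_{1/4},\qquad|\theta_j|\le1/\tau,\qquad\sum_j\nu_j\theta_j=0.
\]
This set is convex. Since the coordinates of $Mz$ lie in $[0,1]$ on $S_{1/4}$, we have $|M|\le C_0$ on $\Theta$. Fix a smooth compactly supported function $\lg:\R\to\R$ that equals $\log$ on $[\tau^2/2,2]$, and define
\[
h_{\vartheta,j}(z)=\theta_j(\lg Mz),\qquad L_{\vartheta,j}=h_{\vartheta,j}-\log\sum_{j'}\nu_{j'}e^{h_{\vartheta,j'}}.
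\]
Permuting the rows of $M$ and the variables of the $\theta_j$ together preserves $\Theta$ and $L_\vartheta$. We say that $\vartheta$ is \emph{aligned} if the identity $I$ is a permutation matrix nearest to $M$.

Let $\mathcal V$ be the space of directions $v=(E,\delta_1,\ldots,\delta_J)$ with $\one^\top E=0$, $\deg\delta_j\le q$ and $\sum_j\nu_j\delta_j=0$. Write $D_v$ for the derivative with respect to $\vartheta$ in direction $v$. Fix a compact cube $\Omega\subset\A$ that contains $\Delta$ in its interior. For a direction $v$ and a family $\varphi=(\varphi_1,\ldots,\varphi_J)$ of smooth functions on $\A$, put
\[
\|v\|_a=\Big\{\sum_j\nu_j(|E|+|\delta_j|)^a\Big\}^{1/a},\qquad
\|\varphi\|_a=\Big\{\sum_j\nu_j\|\varphi_j\|_{C^K(\Omega)}^a\Big\}^{1/a},
\]
with maxima for $a=\infty$. For $\vartheta\in\Theta$ and $n\le3$,
\begin{equation}\label{eq:holder}
\|D_{v_1}\cdots D_{v_n}L_\vartheta\|_a\le C\prod_{t=1}^n\|v_t\|_{a_t}\qquad\text{whenever }\frac1a=\sum_{t=1}^n\frac1{a_t}\le1.
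\end{equation}
Indeed, a mixed derivative of $h_{\vartheta,j}$ has $C^K$ norm at most $C$ times the product of the corresponding factors $|E|+|\delta_j|$. A mixed derivative of the log-sum is a finite sum of products of averages of such derivatives. These averages have weights $\nu_je^{L_{\vartheta,j}}$, and $e^{L_{\vartheta,j}}$ is bounded in $C^K$. H\"older's inequality gives Equation~\eqref{eq:holder}, with a constant independent of $J$.

\subsubsection{Lemmas}

All lemmas are stated under the conditions of Theorem~\ref{thm:cond}. The first two do not use Equation~\eqref{eq:var}.

\begin{lemma}\label{lem:proj}
Outside an event of probability at most $C(\E\hat\sigma+1/m)$, we have $\hat K=K$, and there is an affine isometry $\iota$ from the affine hull of the $g_k$ onto $\hat{\mathcal A}$ with $\max_k\|\iota(g_k)-g_k\|\le C\hat\sigma$. The points $z_i\in\A$ defined by $y_i=\iota(Gz_i)$ satisfy $|z_i-\pi_i|\le C(\varepsilon_i+\hat\sigma)$.
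\end{lemma}

From now on we work where the conclusion of Lemma~\ref{lem:proj} holds, and write $\hat\chi(z)$ for $\hat\chi(\iota(Gz))$. Let $U=\mathrm{span}\{g_k-g_1\}$. For unit vectors $u\in U$ and $t\in\R$, put
\[
\hat F(u,t)=\frac1m\sum_i(\langle u,G\pi_i\rangle-t)_+,\qquad F=\E\hat F,\qquad\zeta=\sup|\hat F-F|.
\]
For any continuous $F'$, define
\[
\rho_{F'}(z)=\min_uF'(u,\langle u,Gz\rangle),\qquad\chi_{F'}=\min\{1,(\rho_{F'}/\tau-1)_+\}.
\]
The function $\chi:=\chi_F$ is nonrandom. Let $\Delta_\tau=\{z\in\A:z\ge2\tau^2\}$.

\begin{lemma}\label{lem:trim}
\begin{itemize}
\item[(a)] We have $\E\zeta^2\le C/m$. The processes $\sqrt m(\hat F-F)$, restricted to $|t|\le B$, are tight in the supremum norm, uniformly over $m$ and the covariates.
\item[(b)] The functions $\chi$ and $\chi_{\hat F}$ are $C$-Lipschitz, $\sup|\hat\chi-\chi_{\hat F}|\le C\hat\sigma$, and $\sup|\chi_{\hat F}-\chi|\le C\zeta$.
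\item[(c)] If $\sup|F'-F|\le\tau/2$, then $\chi_{F'}$ equals one on $S_{1/2}$ and vanishes outside $\Delta_\tau$. The same holds for $\hat\chi$ if $\hat\sigma+\zeta\le c$.
\end{itemize}
\end{lemma}

The average $H$-densities of group $j$ and of the whole sample are
\[
a_j(z)=\frac1{m_j}\sum_{i:j(i)=j}e^{A_i(\log z)},\qquad\bar a=\sum_j\nu_ja_j.
\]
The next lemma shows that the higher-degree polynomials absorb heterogeneity within groups.

\begin{lemma}\label{lem:approx}
There is a nonrandom $\vartheta_0=(I,\theta^0_1,\ldots,\theta^0_J)\in\Theta$ such that
\begin{equation}\label{eq:var0}
|\theta_j^0|\le C_0\le1/\tau-2,\qquad\sum_j\nu_j|\partial_k\theta_j^0|^2\ge\frac1{8B}\quad\text{for every }k,
\end{equation}
and, writing $L_0=L_{\vartheta_0}$,
\begin{equation}\label{eq:approx}
\sup_{\Delta_\tau}\big|a_j/\bar a-e^{L_{0,j}}\big|\le C(\eta_j+\eta).
\end{equation}
\end{lemma}

Let $Q=\chi\bar aH$. This measure has mass at most one, is supported in $\Delta_\tau$, and is at least $c_0\Leb$ on $S_{1/2}$. Define
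\begin{gather*}
\Ph\varphi=\frac1m\sum_i\hat\chi(z_i)\varphi_{j(i)}(z_i),\qquad
\Pz\varphi=\int\sum_j\nu_je^{L_{0,j}}\varphi_j\,dQ,\\
\GG\varphi=\frac1m\sum_i\big\{\chi(\pi_i)\varphi_{j(i)}(\pi_i)-\E[\chi(\pi_i)\varphi_{j(i)}(\pi_i)]\big\}.
\end{gather*}
When $\hat\sigma+\zeta\le c$, both $|\Ph\varphi|$ and $|\Pz\varphi|$ are at most $C\|\varphi\|_1$.

\begin{lemma}\label{lem:dev}
There is a random variable $\xi\ge0$ with $\E\xi^2\le CR$ such that, when $\hat\sigma+\zeta\le c$, the following hold simultaneously for all smooth families $\varphi$:
\begin{align}
|(\Ph-\Pz)\varphi|&\le\xi\|\varphi\|_2,\label{eq:unif}\\
|(\Ph-\Pz)\varphi-\GG\varphi|&\le C(\hat\sigma+\zeta+\eta)\|\varphi\|_\infty.\label{eq:single}
\end{align}
\end{lemma}

The last two lemmas show that the polynomials cannot absorb a movement of the simplex.

\begin{lemma}\label{lem:log}
\begin{itemize}
\item[(a)] For all polynomials $P$ and $P_{k\ell}$ of degree at most $q$,
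\[
\Big\|P(\log z)+\sum_{k\ne\ell}P_{k\ell}(\log z)\frac{z_\ell}{z_k}\Big\|_S\ge c\Big(|P|+\sum_{k\ne\ell}|P_{k\ell}|\Big).
\]
\item[(b)] Suppose $Mz>0$ and $P(\log Mz)=P'(\log z)$ on an open ball in $\Delta^\circ$, where $P$ and $P'$ are polynomials and $\partial_kP'\ne0$. Then some row of $M$ is a nonzero multiple of the $k$th coordinate vector.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:curv}
\begin{itemize}
\item[(a)] For every $v\in\mathcal V$, $\sum_j\nu_j\|D_vL_{0,j}\|_S^2\ge c\|v\|_2^2$.
\item[(b)] For every aligned $\vartheta\in\Theta$, $\Pz(L_0-L_\vartheta)\ge c\|\vartheta-\vartheta_0\|_2^2$.
\end{itemize}
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:cond}}

Let $\mathcal E$ be the event on which the conclusion of Lemma~\ref{lem:proj} holds and $\hat\sigma+\zeta+\xi\le c$, for a sufficiently small $c$. Markov's inequality gives $\Pr(\mathcal E^c)\le CR$. We work on $\mathcal E$.

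\paragraph{Step 1: Admissible simplices.}
For a candidate $\gamma$, let the $\ell$th column of $M$ contain the barycentric coordinates of $\iota(g_\ell)$. Then $\one^\top M=\one^\top$ and $x_i=Mz_i$. If $\gamma$ is admissible, the criterion in Algorithm~\ref{alg} equals $\Ph L_\vartheta$.

Every ball of radius $1/(8B)$ in $S_{1/2}$ contains some $z_i$. To see this, let all $\varphi_j$ equal a translate of a fixed nonnegative bump function, supported in that ball. Then $\Pz\varphi=\int\varphi_1\,dQ\ge c_0$ and $\|\varphi\|_2\le C_0$, so Equation~\eqref{eq:unif} gives $\Ph\varphi>0$.

If a coordinate of $Mz$ is below $\tau^2$ at a point of $S_{1/4}$, it is below $\tau^2$ on a closed half-space through that point. This half-space contains a ball of radius $1/(8B)$ in $S_{1/2}$, and hence a point $z_i$ with $\hat\chi(z_i)=1$. Such a candidate is not admissible. Every feasible parameter therefore belongs to $\Theta$.

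Conversely, suppose $\one^\top M=\one^\top$ and $|M-I|\le c$. The vertices $\gamma_k=\sum_\ell(M^{-1})_{\ell k}\,\iota(g_\ell)$ have norm at most $2B\le1/\tau$, and $Mz\ge\tau^2$ on $\Delta_\tau$. They form an admissible candidate with matrix $M$. In particular, $\vartheta_0$ is feasible.

\paragraph{Step 2: A preliminary rate.}
Let $\hat\vartheta=(\hat M,\hat\theta)$ be the selected parameter, relabeled so that it is aligned, and put $\hat u=\hat\vartheta-\vartheta_0$. Since $\Ph L_{\hat\vartheta}\ge\Ph L_0-m^{-2}$, Lemma~\ref{lem:curv}(b) and Equations~\eqref{eq:holder} and~\eqref{eq:unif} give
\[
c\|\hat u\|_2^2\le(\Ph-\Pz)(L_{\hat\vartheta}-L_0)+m^{-2}\le C\xi\|\hat u\|_2+m^{-2}.
\]
Consequently,
\begin{equation}\label{eq:prelim}
\|\hat u\|_2\le C(\xi+1/m).
\end{equation}
By the choice of $\mathcal E$, we may take this quantity to be below any given small constant.

\paragraph{Step 3: A bounded least favorable direction.}
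Differentiating $\sum_j\nu_je^{L_{\vartheta,j}}=1$ once and twice gives
\begin{equation}\label{eq:bartlett}
\sum_j\nu_je^{L_{0,j}}D_vL_{0,j}=0,\qquad
\mathcal I(u,v):=\Pz(D_uL_0\,D_vL_0)=-\Pz D_uD_vL_0.
\end{equation}
By Lemma~\ref{lem:curv}(a), $\mathcal I(v,v)\ge c\|v\|_2^2$ on $\mathcal V$. Fix $k\ne\ell$. There is a unique nonrandom $v=v^{k\ell}\in\mathcal V$ such that, for every $u\in\mathcal V$, $\mathcal I(u,v)$ is the $(k,\ell)$ entry of the matrix component of $u$. Taking $u=v$ shows that $\|v\|_2\le C$. Put $\psi=\psi^{k\ell}=D_vL_0$.

We claim that $\|v\|_\infty\le C$. Fix a group $j$ and a polynomial $P$ of degree at most $q$. Let $u\in\mathcal V$ have matrix component zero and polynomial components $(1\{j'=j\}-\nu_j)P$. On $\Delta_\tau$, $D_uL_{0,j'}$ equals $1\{j'=j\}P(\log z)$ plus a function that does not depend on $j'$. By the first identity in Equation~\eqref{eq:bartlett}, that function contributes nothing to $\mathcal I(u,v)$. Since $\mathcal I(u,v)=0$,
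\begin{equation}\label{eq:group}
\int e^{L_{0,j}}P(\log z)\,\psi_j(z)\,Q(dz)=0.
\end{equation}
Write $\delta_j$ for the polynomial components of $v$. On $\Delta_\tau$, we have $|\psi_j(z)-\delta_j(\log z)|\le C\|v\|_1\le C$. Taking $P=\delta_j$ and using Lemma~\ref{lem:log}(a) yields $c|\delta_j|^2\le C|\delta_j|$. This proves the claim, and Equation~\eqref{eq:holder} then gives $\|\psi\|_\infty\le C$.

\paragraph{Step 4: An approximate score equation.}
The constraint $|\hat\theta_j|\le1/\tau$ may bind in small groups, so we modify $v$ there. Call group $j$ exceptional if $|\hat\theta_j-\theta_j^0|>1$. These groups have total weight at most $\|\hat u\|_2^2\le1/2$. Let $\bar\delta$ be the $\nu$-weighted mean of $\delta_j$ over the other groups. Because $\sum_j\nu_j\delta_j=0$, we have $|\bar\delta|\le C\|\hat u\|_2^2$.

Let $\tilde v$ have the same matrix component as $v$, with polynomial component zero in exceptional groups and $\delta_j-\bar\delta$ in the others. Then
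\[
\tilde v\in\mathcal V,\qquad\|\tilde v\|_\infty\le C,\qquad\|\tilde v-v\|_1\le C\|\hat u\|_2^2.
\]
By Step~1 and Equations~\eqref{eq:var0} and~\eqref{eq:prelim}, $\hat\vartheta+t\tilde v$ is feasible for $|t|\le1/m$. The function $t\mapsto\Ph L_{\hat\vartheta+t\tilde v}$ has second derivative bounded by $C$, and its values at $\pm1/m$ exceed its value at zero by at most $m^{-2}$. Hence $|\Ph D_{\tilde v}L_{\hat\vartheta}|\le C/m$. Equation~\eqref{eq:holder} with $a=1$ now gives
\begin{equation}\label{eq:score}
|\Ph D_vL_{\hat\vartheta}|\le C(1/m+\|\hat u\|_2^2).
\end{equation}

\paragraph{Step 5: Expansion of the estimated simplex.}
We decompose
\[
\Ph D_vL_{\hat\vartheta}=(\Ph-\Pz)\psi+(\Ph-\Pz)(D_vL_{\hat\vartheta}-D_vL_0)+\Pz D_vL_{\hat\vartheta}.
\]
The second term is $O(\xi\|\hat u\|_2)$, by Equation~\eqref{eq:unif} and Equation~\eqref{eq:holder} with exponents $(2,\infty)$. For the third term, we use Taylor's theorem, Equation~\eqref{eq:bartlett}, and Equation~\eqref{eq:holder} with exponents $(2,2,\infty)$:
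\[
\Pz D_vL_{\hat\vartheta}=-\mathcal I(\hat u,v)+O(\|\hat u\|_2^2)=-\hat M_{k\ell}+O(\|\hat u\|_2^2).
\]
Together with Equations~\eqref{eq:prelim} and~\eqref{eq:score}, this yields
\begin{equation}\label{eq:expand}
\hat M_{k\ell}=(\Ph-\Pz)\psi^{k\ell}+O(\xi^2+1/m),\qquad k\ne\ell.
\end{equation}
Since $\psi^{k\ell}$ is nonrandom and bounded, $\E|\GG\psi^{k\ell}|\le Cm^{-1/2}$. Equation~\eqref{eq:single} therefore gives $\E[|\hat M_{k\ell}|1_{\mathcal E}]\le C(m^{-1/2}+R)$. Finally, the definition of $\hat M$ implies
\begin{equation}\label{eq:vertex}
\hat g_\ell-\iota(g_\ell)=\sum_{k\ne\ell}\hat M_{k\ell}(\hat g_\ell-\hat g_k).
\end{equation}
The theorem follows from $\|\hat g_k\|\le1/\tau$, Lemma~\ref{lem:proj} and $\Pr(\mathcal E^c)\le CR$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:uncond}

We now average over the covariates. By Assumption~\ref{as:weight}(c) and Chebyshev's inequality, Equation~\eqref{eq:var} fails with probability at most $C/m$. Since $J\le m^{1/3}$, Theorem~\ref{thm:cond} gives
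\[
\E[\err]\le C(m^{-1/2}+\sigma_m+\E\eta).
\]

For part~(a), let $w\mapsto A'_w$ be any continuous family of polynomials of degree at most $d$ on $[0,1]^p$, and let $w_j$ be the center of cube $j$. The group mean minimizes the sum of squared distances, so
\[
\eta\le\frac Cm\sum_i|A_i-\bar A_{j(i)}|^2\le\frac Cm\sum_i|A_i-A'_{w_{j(i)}}|^2.
\]
By uniform continuity, $\limsup_m\E\eta\le C\,\E|A_W-A'_W|^2$. Continuous functions are dense in $L^2$ of the distribution of $W$, and hence $\E\eta\to0$.

For part~(b), each cube has side length at most $2m^{-1/(3p)}$. Thus $|A_i-\bar A_{j(i)}|\le Cm^{-s/(3p)}$ for every $i$. Since $N+1>q/d\ge2p/s$, we obtain $\eta\le\max_j\eta_j\le Cm^{-2/3}$. \qed

\subsubsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Clipping is nonexpansive and fixes $f^{(i)}$, so the $i$th clipped function is within $C\varepsilon_i$ of $f^{(i)}$. Let $(\bar f,\Sigma)$ and $(\tilde f,\hat\Sigma)$ be the empirical means and covariance operators of the true and clipped functions, respectively. Boundedness gives
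\[
\|\tilde f-\bar f\|+\|\hat\Sigma-\Sigma\|_{\mathrm{op}}\le C\hat\sigma.
\]
By Equation~\eqref{eq:minor}, the average of the distributions of the $\pi_i$ has covariance at least $c_0$ on $\one^\perp$. Apply Chebyshev's inequality to the empirical first and second moments of the $\pi_i$, and use Assumption~\ref{as:rank}. With probability at least $1-C/m$, the operator $\Sigma$ has range $U$ and its $K-1$ nonzero eigenvalues are at least $c_0$. Take $\tau_0\le c_0/2$. If also $\hat\sigma\le c$, which fails with probability at most $C\E\hat\sigma$, Weyl's inequality gives $\hat K=K$. It also bounds the remaining eigenvalues of $\hat\Sigma$ by $C\hat\sigma$.

Let $\Pi$ be the projection onto the selected eigenspace. Every $h\in U$ equals $\Sigma h'$ for some $h'$ with $\|h'\|\le C\|h\|$. Hence
\[
\|h-\Pi h\|\le\|(I-\Pi)\hat\Sigma h'\|+\|(\hat\Sigma-\Sigma)h'\|\le C\hat\sigma\|h\|.
\]
The singular values of $\Pi|_U$ therefore lie in $[1-C\hat\sigma,1]$. Its polar factor $T$ is an isometry onto the selected eigenspace with $\|Th-h\|\le C\hat\sigma\|h\|$. The map $\iota(f)=\tilde f+T(f-\bar f)$ moves every point of $G\Delta$ by at most $C\hat\sigma$. Projection onto $\hat{\mathcal A}$ is nonexpansive and fixes $\iota(f^{(i)})$, so
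\[
\|G(z_i-\pi_i)\|=\|y_i-\iota(f^{(i)})\|\le C(\varepsilon_i+\hat\sigma).
\]
Assumption~\ref{as:rank} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
(a) The difference $\hat F-F$ vanishes for $t\ge B$ and is constant in $t$ for $t\le-B$. On the remaining compact index set, which has dimension at most $K$, the independent summands are bounded and $C_0$-Lipschitz in $(u,t)$. By Hoeffding's inequality, $\sqrt m(\hat F-F)$ has sub-Gaussian increments for a constant multiple of the Euclidean metric. The chaining bounds for its supremum and modulus of continuity give both claims \citep[Section~2.2]{vw}.

(b) The Lipschitz property and the last inequality follow from the definitions. Because $\iota$ is an isometry,
\[
\hat\rho(\iota(Gz))=\min_{u\in U,\,\|u\|=1}\frac1m\sum_i\langle u,G(z_i-z)\rangle_+.
\]
By Lemma~\ref{lem:proj}, this differs from $\rho_{\hat F}(z)$ by at most $C\hat\sigma$.

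(c) Let $u$ be the outward unit normal to the facet opposite $g_k$, and let $b_k\le2B$ be the corresponding height of the simplex. Then $\langle u,G(\pi_i-z)\rangle=b_k(z_k-\pi_{ik})$, where $z_k$ is the $k$th coordinate of $z$. Thus $\rho_F(z)\le2B(z_k)_+$.

Next, let $z\in S_{1/2}$. The ball of radius $1/(4B)$ about $z$ lies in $S_{3/4}$. For each unit $u\in U$, the functional $x\mapsto\langle u,Gx\rangle$ on $\one^\perp$ has norm at least $1/B$. Equation~\eqref{eq:minor} gives $\rho_F(z)\ge c_0$, and we take $\tau_0\le c_0/3$.

Any function within $\tau/2$ of $\rho_F$ is therefore at least $2\tau$ on $S_{1/2}$. It can exceed $\tau$ only where every coordinate exceeds $\tau/(4B)\ge2\tau^2$. This applies to $\rho_{F'}$ and to $\hat\rho(\iota(G\,\cdot))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Fix a group $j$ and define
\[
\kappa(t;x)=\log\Big[\frac1{m_j}\sum_{i:j(i)=j}\exp\{t(A_i-\bar A_j)(x)\}\Big].
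\]
Then $\log a_j(z)=\bar A_j(\log z)+\kappa(1;\log z)$. The $n$th derivative $\kappa^{(n)}(0;x)$ in $t$ is the $n$th cumulant of the numbers $(A_i-\bar A_j)(x)$. It vanishes for $n=1$. For $2\le n\le N$, it is a linear combination of products of central moments of orders at least two. It is therefore a polynomial in $x$ of degree at most $dn\le q$, with coefficient norm at most $C_0m_j^{-1}\sum_{i:j(i)=j}|A_i-\bar A_j|^2$. Put
\[
\theta_j^*=\bar A_j+\sum_{n=2}^N\frac{\kappa^{(n)}(0;\cdot)}{n!},\qquad\theta_j^0=\theta_j^*-\sum_{j'}\nu_{j'}\theta_{j'}^*.
\]
Then $|\theta_j^0|\le C_0$, and we take $\tau_0\le1/(C_0+2)$. By Jensen's inequality,
\[
\frac1m\sum_i|\theta^*_{j(i)}-A_i|^2\le\frac{C_0}m\sum_i|A_i-\bar A_{j(i)}|^2\le C_0\eta^{2/(N+1)}.
\]
Since $\eta$ is small, Equation~\eqref{eq:var} and the triangle inequality for standard deviations give Equation~\eqref{eq:var0}.

For $z\in\Delta_\tau$ and $t\in[0,1]$, $\kappa^{(N+1)}(t;\log z)$ is a cumulant under tilted probabilities that are at most $C/m_j$. A cumulant of order $N+1$ is bounded by a constant times the absolute moment of that order, so this derivative is $O(\eta_j)$. Taylor's theorem gives
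\[
|\log a_j(z)-\theta_j^*(\log z)|\le C\eta_j.
\]
Both terms on the left are bounded on $\Delta_\tau$. We exponentiate and divide by the $\nu$-weighted averages over groups, which differ by $O(\eta)$. Subtracting a common polynomial does not change the resulting ratio, so Equation~\eqref{eq:approx} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Write $[\varphi_j]=\|\varphi_j\|_{C^K(\Omega)}$. Both $\chi$ and $\hat\chi$ vanish outside $\Delta$, and $\chi\varphi_j$ is $C[\varphi_j]$-Lipschitz on $\A$. Lemmas~\ref{lem:proj} and~\ref{lem:trim} give
\[
|\hat\chi(z_i)\varphi_{j(i)}(z_i)-\chi(\pi_i)\varphi_{j(i)}(\pi_i)|\le C(\varepsilon_i+\hat\sigma+\zeta)[\varphi_{j(i)}].
\]
Also, $m^{-1}\sum_i\E[\chi(\pi_i)\varphi_{j(i)}(\pi_i)]=\int\sum_j\nu_j(a_j/\bar a)\varphi_j\,dQ$. Equation~\eqref{eq:approx} therefore implies
\begin{equation}\label{eq:pert}
|(\Ph-\Pz-\GG)\varphi|\le\frac Cm\sum_i(\varepsilon_i+\hat\sigma+\zeta+\eta_{j(i)}+\eta)[\varphi_{j(i)}].
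\end{equation}
This proves Equation~\eqref{eq:single}. Since $\varepsilon_i\le1$ and $\eta_j\le C_0$, the Cauchy--Schwarz inequality also bounds Equation~\eqref{eq:pert} by $C(\hat\sigma^{1/2}+\zeta+\eta^{1/2})\|\varphi\|_2$.

It remains to bound $\GG\varphi$ uniformly. Multiply $\varphi_j$ by a fixed smooth function that equals one on $\Delta$ and is supported in the interior of $\Omega$. Expand the product in the Fourier characters $\{\phi_n:n\in\mathbb Z^{K-1}\}$ of $\Omega$. Its coefficients are at most $C[\varphi_j](1+|n|)^{-K}$ in modulus, which is summable. Define
\[
\xi_j=\sum_n(1+|n|)^{-K}\Big|\frac1{m_j}\sum_{i:j(i)=j}\{(\chi\phi_n)(\pi_i)-\E(\chi\phi_n)(\pi_i)\}\Big|,\qquad\xi_0^2=\sum_j\nu_j\xi_j^2.
\]
Then $|\GG\varphi|\le C\sum_j\nu_j\xi_j[\varphi_j]\le C\xi_0\|\varphi\|_2$. Independence and Minkowski's inequality give $\E\xi_j^2\le C/m_j$, so $\E\xi_0^2\le CJ/m$. We take $\xi=C(\xi_0+\hat\sigma^{1/2}+\zeta+\eta^{1/2})$.
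\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
We use a classical independence property of logarithms \citep[cf.][]{ost}, and include its proof. Let $\lambda_1,\ldots,\lambda_n$ be nonconstant, pairwise nonproportional affine functions on $\A$ that are positive on an open ball. Let $\Psi(z;X_1,\ldots,X_n)$ be a polynomial in $X$ whose coefficients are Laurent polynomials in $\lambda(z)$. We claim that if $\Psi(z;\log\lambda(z))=0$ on the ball, then every coefficient vanishes there.

Fix $z$ in the ball. The functions $\lambda_a/\lambda_a(z)$ have distinct nonzero linear parts. For a generic direction $x\in\one^\perp$, the functions $t\mapsto\lambda_a(z+tx)$ therefore have distinct zeros. Continue the identity analytically in $t\in\mathbb C$ along loops based at $0$, with arbitrary winding numbers about these zeros. This shows that $\Psi(z;\cdot)$ vanishes on $\log\lambda(z)+2\pi\mathrm i\,\mathbb Z^n$. A polynomial that vanishes on a product of infinite sets is zero, which proves the claim.

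(a) Suppose the left side is zero, and apply the claim to the $K$ coordinate functions. For each monomial in $\log z$, we obtain a linear combination of $1$ and the ratios $z_\ell/z_k$ that vanishes on a ball. By homogeneity, it vanishes on an open subset of $\R^K$. Distinct Laurent monomials are linearly independent, so $P$ and all $P_{k\ell}$ vanish. The left side is thus a norm on a finite-dimensional space. It depends continuously on the center of $S$, which ranges over a compact set on which $S_{1/4}\subset\Delta^\circ$. This gives a uniform constant.

(b) Each function $(Mz)_a$ is either constant on $\A$ or a nonconstant affine function. Start with the $K$ coordinate functions, and add one representative of each further proportionality class among the nonconstant $(Mz)_a$. Each $\log(Mz)_a$ is then a constant, or a constant plus the logarithm of a listed function. By the claim, the assumed equality is a polynomial identity in these logarithms. Its right side involves $\log z_k$, so its left side does too. Hence some $(Mz)_a$ is a positive multiple of $z_k$ on $\A$. Since $\A$ spans $\R^K$, row $a$ has the stated form.
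\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Write $h_0=h_{\vartheta_0}$.

(a) For $v=(E,\delta_1,\ldots,\delta_J)\in\mathcal V$ and $z\in S_{1/4}$,
\[
D_vh_{0,j}(z)=\Big(\delta_j+\sum_kE_{kk}\partial_k\theta_j^0\Big)(\log z)+\sum_{k\ne\ell}E_{k\ell}\,\partial_k\theta_j^0(\log z)\frac{z_\ell}{z_k}.
\]
Let $T^2=\sum_j\nu_j\|D_vh_{0,j}\|_S^2$. Lemma~\ref{lem:log}(a) and Equation~\eqref{eq:var0} give $|E_{k\ell}|\le CT$ for $k\ne\ell$. The columns of $E$ sum to zero, so $|E|\le CT$. Using Lemma~\ref{lem:log}(a) for the first term then gives $\sum_j\nu_j|\delta_j|^2\le CT^2$. Thus
\begin{equation}\label{eq:linear}
\sum_j\nu_j\|D_vh_{0,j}\|_S^2\ge c\|v\|_2^2.
\end{equation}
We have $\sum_j\nu_jD_vh_{0,j}=0$, and $D_vL_{0,j}-D_vh_{0,j}$ does not depend on $j$. Replacing $h$ by $L$ can therefore only increase the left side.

(b) For each $z$, the integrand in $\Pz(L_0-L_\vartheta)$ is the Bregman divergence of the convex function $h\mapsto\log\sum_j\nu_je^{h_j}$ between $h_\vartheta(z)$ and $h_0(z)$. Along the segment joining these bounded vectors, its Hessian is the variance form for probabilities that are at least $c\nu_j$. Both vectors have $\nu$-mean zero. Hence
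\[
\Pz(L_0-L_\vartheta)\ge c\,\Xi^2,\qquad\Xi^2:=\sum_j\nu_j\|h_{\vartheta,j}-h_{0,j}\|_S^2.
\]

Write $v=\vartheta-\vartheta_0=(E,\delta_1,\ldots,\delta_J)$. Since $h_{\vartheta,j}$ is linear in $\theta_j$, Taylor's theorem gives
\[
h_{\vartheta,j}-h_{0,j}=D_vh_{0,j}+O(|E|^2+|E||\delta_j|).
\]
By Equation~\eqref{eq:linear}, $\Xi\ge(c-C|E|)\|v\|_2$. This proves the result when $|M-I|\le t_0$, for a constant $t_0>0$.

Since $\|v\|_2\le C$ on $\Theta$, it remains to show that $\Xi\ge c$ when $M$ is at distance at least $t_0$ from every permutation matrix. Suppose otherwise. Then there is a sequence of models, groupings and parameters, with the same $(B,d,q,\tau)$, along which this distance condition holds and $\Xi\to0$. We may assume that $K$ is constant along the sequence.

By Equation~\eqref{eq:var0}, for each $k$ the groups with $|\partial_k\theta_j^0|^2\ge1/(16B)$ have total weight at least $c_0$. One of them, say $j_k$, satisfies $\|h_{\vartheta,j_k}-h_{0,j_k}\|_S\le C\Xi$. Pass to a subsequence along which $M$, the center of $S$, and the $2K$ polynomials $\theta_{j_k}$ and $\theta^0_{j_k}$ converge. Denote the limiting matrix and polynomials by $M_*$, $P_k$ and $P'_k$. On the ball of radius $1/(8B)$ about the limiting center, $M_*z\ge\tau^2$ and
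\[
P_k(\log M_*z)=P'_k(\log z),\qquad\partial_kP'_k\ne0.
\]
By Lemma~\ref{lem:log}(b), $M_*$ has a row proportional to each of the $K$ coordinate vectors. Its columns sum to one, so it is a permutation matrix. This contradicts the distance condition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the two-point inequality. If two models have bases at distance $\delta$ in the metric $\err$, and their data distributions are at total variation distance at most $\beta$, then every estimator has risk at least $\delta(1-\beta)/2$ under one of them. For parts~(a) and~(b), let $G$ embed $\Delta$ isometrically in $\mathcal H$ with its centroid at zero. Then $\|g_k\|=\sqrt{1-1/K}$ and all edges have length $\sqrt2$. Only the first covariate is used. We denote it by $W$, and it takes finitely many values, so Assumption~\ref{as:smooth} holds for large $B$.

\paragraph{Part (a).}
Let $W$ be uniform on $\{0,1\}$ and let $\pi\mid W\sim\mathrm{Dirichlet}(3+W,\ldots,3+W)$. For a unit vector $u\in\mathcal H$ and $0\le t\le1/2$, the bases $g'_k=g_k+tu$ are at distance $t$ from the $g_k$. Both sets of bases satisfy our assumptions for large $B$.

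First take $u\equiv1$ and $t=\sigma/2$. The bases $G$ with errors $\epsilon^{(i)}=tu$ generate the same data as the bases $G'$ with no errors. The maximum risk is therefore at least $\sigma/4$.

Next take $u\in U$ and no errors. Given $W$, the two distributions of $f^{(i)}$ are translates of each other. The square root of the Dirichlet density, extended by zero, is Lipschitz and compactly supported, because all its parameters are at least three. The squared Hellinger distance for one study is thus at most $C(K)t^2$. For $t=c(K)m^{-1/2}$, the total variation distance for $m$ studies is at most $1/2$. The larger of the two lower bounds proves part~(a).

\paragraph{Part (b).}
Let $f$ be uniform on the ball in $U$ of radius $1/(2K)$ about zero. This ball is interior to the simplices of both $G$ and $2G$. For either simplex, let $\pi$ be the barycentric coordinates of $f$, and draw $W\in\{0,1\}$ with conditional odds $\prod_k\pi_k$. Assumption~\ref{as:weight} holds with $H(dz)=\Leb(dz)/(1+\prod_kz_k)$ on the corresponding ball, and with $A_w(x)=w\sum_kx_k$ plus a normalizing constant. The two models give the same distribution of $(f^{(1)},\ldots,f^{(m)})$. Their bases are at distance at least $\sqrt{1-1/K}\ge2^{-1/2}$, so a covariate-blind estimator has maximum risk at least $2^{-3/2}>1/3$.

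For the second assertion, let $a$ be uniform on $\{b,b+1\}$, let $\pi\mid a\sim\mathrm{Dirichlet}(a,\ldots,a)$, and use the bases $G$. Obtain $G'$ by replacing $g_1$ with $(1-t)g_1+tg_2$, where $t\le1/2$. The coordinates $\pi'$ relative to $G'$ satisfy
\[
\pi_1=(1-t)\pi'_1,\qquad\pi_2=\pi'_2+t\pi'_1,\qquad\pi_k=\pi'_k\quad(k\ge3).
\]
The point $G\pi$ lies outside $G'\Delta$ only if $\pi_2<2t$, which has probability at most $C(K,b)t^b$. Given $a$ and the event $G\pi\in G'\Delta$, the density of $\pi'$ is proportional to
\[
(\pi'_2+t\pi'_1)^{a-1}\prod_{k\ne2}(\pi'_k)^{a-1}.
\]
By the binomial theorem, this is a mixture of the distributions
\[
\mathrm{Dirichlet}(a+n,a-n,a,\ldots,a),\qquad n=0,\ldots,a-1.
\]
For small $t$, the component $n=0$ has weight at least $1/2$.

Encode the pairs $(a,n)$ as distinct fixed values of $W$. In the first model the bases are $G$ and $n=0$. In the second model the bases are $G'$, $a$ is again uniform, and $n$ follows the mixture weights. Both are instances of Example~\ref{ex:dir}, since a polynomial can interpolate each $\log\alpha_k$. In both, each $\alpha_k(W)$ takes each of the values $b$ and $b+1$ with probability at least $1/4$. They therefore belong to $\mathcal M(B,0)$ for large $B$. The distributions of $(f^{(1)},\ldots,f^{(m)})$ differ by at most $C(K,b)mt^b$ in total variation, and the bases are at distance $\sqrt2\,t$. We take $t=c(K,b)m^{-1/b}$.

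\paragraph{Part (c).}
Absorb $\exp\{(\E A_W)(\log z)\}$ into $H$. For almost every $w$, the remaining polynomial $A_w-\E A_W$ does not involve its $k$th variable. Put $g'_\ell=2g_\ell-g_k$ for every $\ell$. The same study function has the positive weights $\pi'_\ell=\pi_\ell/2$ for $\ell\ne k$ and $\pi'_k=(1+\pi_k)/2$. Since $\log\pi_\ell=\log\pi'_\ell+\log2$ for $\ell\ne k$, the tilt is a polynomial of degree at most $d$ in $\log\pi'$. The image of the base measure under this affine map dominates a multiple of $\Leb$ on a smaller ball. The new representation thus satisfies the stated assumptions for a larger $B$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

We condition on covariates that satisfy Equation~\eqref{eq:var}, an event with probability tending to one. On its complement, we set $Z=0$ and $V_m=I$. By Section~\ref{sec:uncond}, the unconditional mean of $R$ is $O(\sigma_m+m^{-2/3})=o(m^{-1/2})$. Hence $\Pr(\mathcal E)\to1$, and $\hat\sigma$, $\eta$ and $\xi^2$ are all $o_P(m^{-1/2})$.

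\paragraph{Step 1: The estimated trimming weights are negligible.}
Fix $\psi=\psi^{k\ell}$ and define
\[
T(F')=\frac1m\sum_i(\chi_{F'}-\chi)(\pi_i)\,\psi_{j(i)}(\pi_i).
\]
This depends on $F'$ only through its values on $|t|\le B$, and it is $C$-Lipschitz in the supremum norm. Replacing $\hat\chi(z_i)\psi_{j(i)}(z_i)$ by $\chi_{\hat F}(\pi_i)\psi_{j(i)}(\pi_i)$, as in the proof of Lemma~\ref{lem:dev}, gives on $\mathcal E$
\[
(\Ph-\Pz)\psi=\GG\psi+T(\hat F)+O(\hat\sigma+\eta).
\]

Let $F'=F+m^{-1/2}\beta$ for a fixed continuous function $\beta$. For large $m$, the restriction of $\chi_{F'}-\chi$ to $\Delta$ is supported in $\Delta_\tau$ and is bounded by $Cm^{-1/2}\sup|\beta|$. By Equation~\eqref{eq:approx} and the first identity in Equation~\eqref{eq:bartlett}, we have $|\sum_j\nu_j(a_j/\bar a)\psi_j|\le C\eta$ on $\Delta_\tau$. Therefore $T(F')$ has mean $O(\eta m^{-1/2}\sup|\beta|)$ and standard deviation $O(m^{-1}\sup|\beta|)$, so $T(F')=o_P(m^{-1/2})$.

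By Lemma~\ref{lem:trim}(a), for each $\delta>0$ there are finitely many functions $\beta$ such that $\sqrt m(\hat F-F)$ is within $\delta$ of one of them with probability at least $1-\delta$. On that event, $\sqrt m|T(\hat F)|\le C\delta+o_P(1)$. Since $\delta$ is arbitrary, $T(\hat F)=o_P(m^{-1/2})$.

Put $Z_{k\ell}=\sqrt m\,\GG\psi^{k\ell}$. Equation~\eqref{eq:expand} becomes $\sqrt m\,\hat M_{k\ell}=Z_{k\ell}+o_P(1)$. Equation~\eqref{eq:vertex}, Lemma~\ref{lem:proj} and consistency then give the stated expansion.

\paragraph{Step 2: The leading term is nondegenerate and asymptotically normal.}
Let $V_m$ be the conditional covariance matrix of $Z$. Its eigenvalues are at most $C$, because the summands are bounded. For a unit vector $(t_{k\ell})_{k\ne\ell}$, put $v=\sum t_{k\ell}v^{k\ell}$ and $\psi=D_vL_0$. Let $u\in\mathcal V$ have off-diagonal matrix entries $t_{k\ell}$ and zero polynomial components. Then $1=\mathcal I(u,v)\le C\|v\|_2$. Equation~\eqref{eq:minor} and Lemma~\ref{lem:curv}(a) give
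\[
\frac1m\sum_i\E[\chi(\pi_i)^2\psi_{j(i)}(\pi_i)^2]\ge c\sum_j\nu_j\|\psi_j\|_S^2\ge c.
\]
The mean of the $i$th summand $\chi(\pi_i)\psi_{j(i)}(\pi_i)$ is $\int\psi_{j(i)}\,e^{A_i(\log z)}\bar a^{-1}\,dQ$. By Assumption~\ref{as:smooth} and Equation~\eqref{eq:approx}, $e^{A_i(\log z)}/\bar a-e^{L_{0,j(i)}}\to0$ uniformly over $i$ and $z\in\Delta_\tau$. Equation~\eqref{eq:group} with $P=1$ shows that these means tend to zero uniformly. Thus $V_m\succeq cI$ for all large $m$.

Conditionally on the covariates, $Z$ is a normalized sum of independent, centered and uniformly bounded vectors. Lyapunov's theorem gives the normal limit of $V_m^{-1/2}Z$ along every sequence of covariates satisfying Equation~\eqref{eq:var}, and hence unconditionally. \qed

\end{document}
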